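\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Rup}{R_{\text{uplink}}}
\newcommand{\Rus}{R_{\text{user}}}
\newcommand{\swift}{\texttt{SwiftAgg}}
\newcommand{\swiftp}{\texttt{SwiftAgg+}}

\begin{document}
\title{The Capacity Region of Secure Aggregation with Lost Uploads}
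\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the communication loads of \swift{} and \swiftp{} can be reduced. There are $N$ semi-honest users with independent uniform models. They interact over private links between all pairs, with no user leaving midway, and then upload to a server that never replies. The server must recover the sum even if any $D$ uploads are lost. When every user has an uplink, we determine the exact capacity region of the uplink and user-to-user loads, over all perfectly private schemes, including interactive and nonlinear ones. In particular, suppose that any $T$ users must learn nothing, that together with the server they must learn only the sum, and that $D\ge1$ and $K=N-T-D\ge1$. Then the optimal loads per model symbol are $N/K$ and $\frac{N(N-1)}{N-T}(1+\frac1K)$. The user-to-user load of \swiftp{} exceeds the optimum by the factor $\frac{K+D}{K+1}$, which can be arbitrarily large. When only $T+D+1$ users have an uplink, as in \swift{}, the optimal user-to-user load lies between $N+2T+D-1$ and $N+2T+D+\mathcal{O}(1/N)$ for fixed $T$ and $D\ge1$, whereas \swift{} uses $(N-1)(T+D+1)$. The key step is an entropy inequality showing that the cost of hiding the models and the cost of storing their sum redundantly add up.
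\end{abstract}

\section{Introduction}
In federated learning~\cite{mcmahan}, a server improves a global model by repeatedly adding up local models that $N$ users have trained on private data. A local model can expose the data behind it, so the addition is carried out by a \emph{secure aggregation} protocol~\cite{bonawitz}, which discloses the sum and hides the summands. Such a protocol must withstand users who pool their observations, and it must finish when some users cannot be heard. For long models, communication is a major part of its cost.

Jahani-Nezhad, Maddah-Ali, Li and Caire~\cite{swift} described this cost by a capacity region with two coordinates, the uplink load and the user-to-user load. They gave an inner bound, \swift{}, for $T$ colluders and $D$ dropouts. Its successor \swiftp{}~\cite{swiftp} lowers both loads by ramp sharing and approaches cut-set bounds when $T$ and $D$ are $o(N)$. Two properties of these schemes matter here. First, the server never transmits, and it can decode without any $D$ of the uploads, so a lost upload needs no repair round. Second, as remarked in~\cite[Sec.~II]{swift}, $T$ users who are not helped by the server learn nothing, not even the sum. We ask what these two properties cost.

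Several neighbouring problems have been solved. Chor and Kushilevitz~\cite{chor} found the number of messages needed for private addition. The dropout models of~\cite{zhao,zhu} use a second upload round to remove masks. Without dropouts, Yi et al.~\cite{yi} showed that distributing keys among the users costs $N(N-1)/(N-T)$ symbols per model symbol. The closest work is that of Sun~\cite{sun}. He proved that the same quantity is the optimal load of interactive secure summation, and that it grows by $N-1$ if every party must learn the sum. There, nobody drops out, and the sum is delivered in the clear to its recipients. In our problem the users must end up holding a redundant secret sharing of the sum.

In this paper we prove the following for independent uniform models and perfect privacy.
\begin{enumerate}
\item When every user has an uplink, we find the capacity region for any number $D$ of lost uploads, with separate collusion thresholds with and without the server. Under its own privacy guarantee, \swiftp{} is optimal for $D\le1$ and for no larger $D$.
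\item In the same setting, a non-colluding server allows a trade-off between the two loads when $D=0$. If even one upload may be lost, the assumption that the server does not collude saves nothing.
\item When only one group of users has an uplink and $D\ge1$, we find the capacity region if the users may learn the sum. With the group size and the full guarantee of \swift{}, we find the user-to-user load up to an additive $1+\mathcal O(1/N)$ for fixed $T$ and $D$.
\end{enumerate}
Table~\ref{tab} compares the loads. Our scheme uses three rounds on all-to-all links, whereas \swift{} uses a sparse network. It accommodates users who are silent from the start, but not users who leave in the middle of the interaction.

\begin{table}[h]
\centering
\caption{Normalized loads for $D\ge1$, both collusion thresholds equal to $T$, and no silent users. All transmitted uploads are counted; \cite{swift} counts the $T+1$ that the server needs.}
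\label{tab}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{||c|c c c||}
\hline
Approach & Users with an uplink & Uplink load & User-to-user load\\
\hline\hline
\swift{}~\cite{swift} & $T+D+1$ & $T+D+1$ & $(N-1)(T+D+1)$\\
Theorem~\ref{thm2} & $T+D+1$ & $T+D+1$ & $\frac{(N-1)(N+T+D+1)}{N-T}$\\
\hline
\swiftp{}~\cite{swiftp}, one group & $N$ & $\frac{N}{N-T-D}$ & $\frac{N(N-1)}{N-T-D}$\\
Theorem~\ref{thm1} (optimal) & $N$ & $\frac{N}{N-T-D}$ & $\frac{N(N-1)}{N-T}\big(1+\frac{1}{N-T-D}\big)$\\
\hline
\end{tabular}
\end{table}

The scheme is assembled from known tools: ramp sharing~\cite{blakley}, resharing followed by linear recombination~\cite{grr}, and batching with a Vandermonde matrix~\cite{dn}. The main contribution is the converse. Its central inequality, Lemma~\ref{lem:key}, adapts the lamination argument that Chan, Mukherjee, Kashyap and Zhou~\cite{chan} used for secret key agreement from pairwise keys. We extend it to interactive private messages and to secrets that only sets of users can recover, and we retain a remainder term that accounts for the privacy of the models. That term is bounded by the averaging argument of~\cite{sun}.

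Section~\ref{sec:model} defines the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:scheme} gives the scheme, first on an example, and Section~\ref{sec:conv} proves the lower bounds.

\noindent{\bf Notation:} We write $[n]=\{1,\dots,n\}$, and $\cA^c=[N]\setminus\cA$ for a set of users $\cA$. A set used as a subscript denotes a tuple, as in $\bW_\cA=(\bW_n)_{n\in\cA}$. The exception is $\bS_\cA=\sum_{n\in\cA}\bW_n$, and we put $\bS=\bS_{[N]}$. Entropies are taken to base $|\F|$.

\section{Problem formulation}\label{sec:model}
The communication model is that of~\cite{swift}. User $n\in[N]$ holds a model $\bW_n$, uniform on $\F^L$ for a finite field $\F$, and private randomness $\mathcal Z_n$ with finitely many values. All these variables are independent. We write $\Theta_n=(\bW_n,\mathcal Z_n)$.

The users first run an \emph{exchange} over private error-free links. It consists of finitely many slots, each with a prescribed sender and receiver. The message in a slot, which may be the null symbol $\perp$, is any function of the sender's $\Theta_n$ and of the messages it has received so far. Let $\bM_{i\to j}$ list all messages from $i$ to $j$. For a link $e=\{i,j\}$, let $\bM_e=(\bM_{i\to j},\bM_{j\to i})$. Let $\bM[\cA]$ collect the $\bM_e$ with $e\subseteq\cA$, and let $\bM$ be the whole transcript. The \emph{view} $V_\cA$ consists of $\Theta_\cA$ and the messages on all links that meet $\cA$.

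Only the users in $[\nu]$, where $\nu\le N$, have an uplink. Each $n\in[\nu]$ sends the server an upload $\bX_n$, which is a function of its view, and we write $\bX=\bX_{[\nu]}$. The server sends nothing, and the users cannot tell whether an upload arrived. Placing the uploads after the exchange therefore loses no generality.

A scheme with parameters $D$, $T_s$ and $T_u$ must meet three conditions. Throughout, $\cH=\cT^c$ is the set of users outside a coalition $\cT$.

\textbf{1. Correctness:} Any $D$ uploads may be lost, that is,
\begin{align}\label{eq:cor}
H(\bS\mid\bX_\cA)=0\qquad\text{for all }\cA\subseteq[\nu]\text{ with }|\cA|\ge\nu-D.
\end{align}

\textbf{2. Privacy against the server:} The server and $T_s$ users together learn only the sum:
\begin{align}\label{eq:ps}
I(\bW_\cH;V_\cT,\bX\mid\bS_\cH)=0\qquad\text{for all }|\cT|\le T_s.
\end{align}

\textbf{3. Privacy against the users:} Without the server, $T_u$ users learn nothing:
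\begin{align}\label{eq:pu}
I(\bW_\cH;V_\cT)=0\qquad\text{for all }|\cT|\le T_u.
\end{align}

The main privacy constraint of~\cite{swift} is $(T_s,T_u)=(T,0)$, and its variant with a non-colluding server is $(0,T)$. Both \swift{} and \swiftp{} satisfy $(T,T)$. We assume $T_s\le N-2$, since \eqref{eq:ps} is vacuous for larger coalitions. We define
\begin{align*}
T\triangleq\max\{T_s,T_u\},\qquad K\triangleq\nu-T_u-D,
\end{align*}
and assume $K\ge1$. Note that $T\le N-2$ whenever $D\ge1$.

The sum in \eqref{eq:cor} includes the models of users whose uploads are lost. Privacy forces this choice. A server that receives every upload can discard some of them, so if it could then decode a partial sum, it would violate \eqref{eq:ps}. The formal dropout model of~\cite{swift} has users who are silent throughout, and Remark~\ref{rem:silent} adds such users.

\begin{definition}[Loads and capacity region]
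The normalized loads of a scheme are
\begin{align*}
\Rup^{(L)}=\frac1L\sum_{n\in[\nu]}H(\bX_n),\qquad \Rus^{(L)}=\frac1L\sum_{i\ne j}H(\bM_{i\to j}).
\end{align*}
A pair $(\Rup,\Rus)$ is achievable if it bounds from above the upper limits of the loads of some sequence of schemes with $L\to\infty$. The capacity region $\mathcal C$ is the closed convex hull of the achievable pairs.
\end{definition}

\section{Main results}\label{sec:main}
\begin{theorem}\label{thm1}
Consider the problem of Section~\ref{sec:model} with $\nu=N$, so that $K=N-T_u-D$.

(i) If $D\ge1$, then $\mathcal C$ is the set of pairs with
\begin{align}\label{eq:main}
\Rup\ge\frac NK,\qquad \Rus\ge\frac{N(N-1)}{N-T}+\frac{N(N-1)}{(N-T_u)K}.
\end{align}

(ii) If $D=0$, then $\mathcal C$ is the set of pairs with
\begin{align}\label{eq:zero}
\Rup\ge\frac{N}{N-T_u},\qquad \Rus\ge\frac{N(N-1)}{N-T_s},\qquad \Rup+\frac{N-T_u-1}{N-1}\Rus\ge N.
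\end{align}
\end{theorem}

\begin{theorem}\label{thm2}
Consider the problem of Section~\ref{sec:model} with $D\ge1$ and any $\nu$ such that $T_u+D<\nu\le N$. Every pair in $\mathcal C$ satisfies
\begin{align}\label{eq:grouplow}
\Rup\ge\frac\nu K,\qquad \Rus\ge\frac{N(N-1)}{N-T_s}+\frac{\nu-1}{K}.
\end{align}
For each integer $J$ with $\nu\le J\le N$, the region contains the pair
\begin{align}\label{eq:groupup}
\Rup=\frac\nu K,\qquad \Rus=\frac{N(N-1)}{N-T}+\frac{\nu(J-1)}{(J-T_u)K}.
\end{align}
If $T_u=0$, the choice $J=\nu$ meets \eqref{eq:grouplow}, which is then the capacity region.
\end{theorem}

\begin{proof}
Achievability for both theorems is proved in Section~\ref{sec:scheme}, and the converses in Section~\ref{sec:conv}.
\end{proof}

The case $D=T_u=0$ of Theorem~\ref{thm1} is due to Sun~\cite{sun}. For $T_u=0$ and $D=N-1$, every user must know the sum, and \eqref{eq:main} agrees with his rate for that problem.

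\begin{remark}[Comparison with \swiftp{} and \swift{}]
Let $T_s=T_u=T$ and $D\ge1$. For $\nu=N$, the user-to-user load of \swiftp{} is $(K+D)/(K+1)$ times the optimum. This factor equals $(D+1)/2$ when $K=1$, and it tends to $3$ when $T=D=0.4N$. For $\nu=T+D+1$, Theorem~\ref{thm2} with $J=N$ shows that the least user-to-user load $\Rus^*$ satisfies
\begin{align*}
N+2T+D-1\ \le\ \Rus^*\ \le\ N+2T+D+\frac{(T-1)(2T+D+1)}{N-T}.
\end{align*}
Here we used $\frac{N(N-1)}{N-T}=N+T-1+\frac{T(T-1)}{N-T}$. For the parameters $(N,T,D)=(12,2,1)$ of the example in~\cite{swift}, \eqref{eq:grouplow} and \eqref{eq:groupup} give $16.2\le\Rus^*\le17.6$, while \swift{} uses up to $44$.
\end{remark}

\begin{remark}[A non-colluding server]
Let $\nu=N$ and $(T_s,T_u)=(0,T)$. For $D=0$, the boundary of $\mathcal C$ contains the segment from the \swiftp{} point $\big(\frac{N}{N-T},\frac{N(N-1)}{N-T}\big)$ to the point $(T+1,N-1)$. For $D\ge1$, extra uplink no longer reduces the user-to-user load, and the region is the same as for $(T_s,T_u)=(T,T)$.
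\end{remark}

\begin{remark}[Silent users]\label{rem:silent}
Let $\nu=N$ and $T_s\le N-D-2$. Suppose that an unknown set of $d\le D$ users is silent from the start and that up to $D-d$ further uploads are lost. Conditions \eqref{eq:cor}--\eqref{eq:pu} are imposed on the remaining users. For a fixed silent set, any scheme becomes a scheme with parameters $(N-d,D-d)$, so its loads obey Theorem~\ref{thm1} with those parameters. Conversely, the users can learn the silent set by sending each other one symbol, run the optimal scheme for $(N-d,D-d)$, and attach the set to their uploads. The overhead does not grow with $L$. Thus one scheme is optimal for all silent sets at once.
\end{remark}

\section{The Proposed Scheme}\label{sec:scheme}
In \swiftp{}, every model is shared with enough redundancy to survive $D$ losses. We instead add the models without redundancy, which leaves a short piece of the sum at each user, and then add redundancy to these pieces only.

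We may assume $|\F|>N$, because grouping symbols into elements of an extension field preserves addition. We also assume that $L$ is divisible as required below, because padding costs a number of symbols that does not grow with $L$. Fix distinct nonzero $\alpha_1,\dots,\alpha_N\in\F$.

\subsection{Motivation Example}
Let $N=\nu=4$, $T_s=T_u=1$, $D=2$ and $L=9$. Cut each model into three blocks of three symbols, and let $\bS^{(b)}$ be block $b$ of the sum.
\begin{enumerate}
\item {\bf Masking:} User 4 draws a uniform $\bQ_4\in\F^3$ and subtracts it from each of its blocks.
\item {\bf Aggregation without Redundancy:} For $b=1,2,3$, each user other than $b$ puts its $b$th block into a cubic polynomial with a random leading coefficient. It sends the value at $\alpha_i$ to each other user $i$, which takes 9 symbols in total. The same three users then send user $b$ the sums of the values they hold, which takes 3 symbols. User $b$ interpolates, adds its own block, and obtains $\bQ_b=\bS^{(b)}-\bQ_4$.
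\item {\bf Resharing:} Each user $j$ draws a uniform $\bZ_j\in\F^3$ and sends $\bQ_j+\alpha_i\bZ_j$ to each other user $i$. This takes 36 symbols.
\item {\bf Communication with the Server:} User $i$ adds its shares of $\bQ_b$ and $\bQ_4$, and uploads $\bS^{(b)}+\alpha_i(\bZ_b+\bZ_4)$ for $b=1,2,3$.
\item {\bf Recovering the result:} Any two uploads determine $\bS$.
\end{enumerate}
The users exchange $3\cdot12+36=8L$ symbols. Both \swift{} and \swiftp{} exchange $12L$ symbols for the same uplink load.

\subsection{General case}\label{sec:general}
Cut a vector $\ba$ into equal pieces $\ba[1],\dots,\ba[k]$. A \emph{$(k,t)$-sharing} of $\ba$ is the polynomial
\begin{align}\label{eq:ramp}
\bF(x)=\sum_{i=1}^{k}\ba[i]\,x^{i-1}+\sum_{i=1}^{t}\bZ_i\,x^{k+i-1},
\end{align}
where the $\bZ_i$ are fresh uniform vectors of the same length as the pieces. Any $k+t$ of its values determine $\ba$.

Fix $J$ with $\nu\le J\le N$, and put $p=J-T_u\ge1$. Take a $p\times J$ matrix $\mathbf A=(A_{b,j})$ in which any $p$ columns are linearly independent and the first $p$ columns form the identity. Row reduction of a Vandermonde matrix gives one. Cut each model into $p$ blocks $\bW_n^{(1)},\dots,\bW_n^{(p)}$.
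\begin{enumerate}
\item {\bf Masking:} Each user $j$ with $p<j\le J$ draws a uniform $\bQ_j\in\F^{L/p}$ and sets $\ba_j^{(b)}=\bW_j^{(b)}-A_{b,j}\bQ_j$ for $b\in[p]$. Every other user $n$ sets $\ba_n^{(b)}=\bW_n^{(b)}$.

\item {\bf Aggregation without Redundancy:} The following is done for all $b\in[p]$ in parallel. Each user $n\ne b$ forms an $(N-T,T)$-sharing $\bF_n^{(b)}$ of $\ba_n^{(b)}$ and sends $\bF_n^{(b)}(\alpha_i)$ to each user $i\ne n$. Each user $i\ne b$ then sends $\sum_{n\ne b}\bF_n^{(b)}(\alpha_i)$ to user $b$. User $b$ now knows $N$ values of $\sum_{n\ne b}\bF_n^{(b)}$. It interpolates and adds $\ba_b^{(b)}$ to obtain $\bQ_b\triangleq\sum_{n\in[N]}\ba_n^{(b)}$.

\item {\bf Resharing:} Each user $j\in[J]$ forms a $(K,T_u)$-sharing $\bG_j$ of $\bQ_j$ and sends $\bG_j(\alpha_i)$ to each user $i\in[\nu]\setminus\{j\}$.

\item {\bf Communication with the Server:} User $i\in[\nu]$ uploads
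\begin{align*}
\bX_i=\Big(\sum_{j\in[J]}A_{b,j}\bG_j(\alpha_i)\Big)_{b\in[p]}.
\end{align*}

\item {\bf Recovering the result:} For each $b$, the server interpolates $\sum_jA_{b,j}\bG_j$ and reads its first $K$ coefficients.
\end{enumerate}

\subsection{Proof of correctness}
Since the first $p$ columns of $\mathbf A$ form the identity, steps 1 and 2 give
\begin{align}\label{eq:AQ}
\sum_{j\in[J]}A_{b,j}\bQ_j=\bS^{(b)},\qquad b\in[p].
\end{align}
The polynomial $\sum_jA_{b,j}\bG_j$ has degree less than $K+T_u=\nu-D$, so any $\nu-D$ uploads determine it. By \eqref{eq:AQ}, its first $K$ coefficients are the pieces of $\bS^{(b)}$.

\subsection{The communication loads}
For each of the $p$ blocks, step 2 sends $(N-1)^2+(N-1)=N(N-1)$ messages of length $\frac{L}{p(N-T)}$. Step 3 sends $\nu(J-1)$ messages of length $\frac{L}{pK}$. Each of the $\nu$ uploads has length $L/K$. This gives \eqref{eq:groupup}, and $\nu=J=N$ gives the corner point of \eqref{eq:main}.

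\subsection{Proof of privacy}\label{sec:priv}
\begin{lemma}\label{lem:zero}
Suppose that a scheme is linear in the models and in uniform randomness. Fix $\cT$, and consider assignments $\delta=(\delta_n)_{n\in[N]}$ of the models with $\delta_n=0$ for $n\in\cT$. If for every such $\delta$ some value of the randomness makes $V_\cT=0$, then \eqref{eq:pu} holds for $\cT$. If for every such $\delta$ with $\sum_n\delta_n=0$ some value of the randomness makes $(V_\cT,\bX)=0$, then \eqref{eq:ps} holds for $\cT$.
\end{lemma}
\begin{proof}
Write the observation as a linear map $\Phi(w,z)$ of the models and the randomness, and suppose that $\Phi(\delta,z_\delta)=0$. For uniform $Z$, the variable $\Phi(w+\delta,Z)=\Phi(w,Z-z_\delta)$ has the same law as $\Phi(w,Z)$. So the law of the observation given the models depends only on $\bW_\cT$ in the first case, and only on $(\bW_\cT,\bS_\cH)$ in the second. The claims follow because $\bW_\cT$ is independent of $\bW_\cH$.
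\end{proof}

If $|\cT|\le t$, the matrix $(\alpha_j^{k+i-1})_{j\in\cT,i\in[t]}$ has full row rank, and hence a right inverse. The $\bZ_i$ in \eqref{eq:ramp} can therefore be chosen as a \emph{linear} function of $\ba$ so that $\bF(\alpha_j)=0$ for all $j\in\cT$. Fix such a function, and call the result the \emph{$\cT$-null sharing} of $\ba$.

\begin{lemma}\label{lem:sum}
Let $|\cT|\le T$ and $b\in[p]$. Suppose that $\ba_n^{(b)}=0$ for $n\in\cT$, and that $b\notin\cT$ or $\sum_n\ba_n^{(b)}=0$. Then the randomness of step 2 for block $b$ can be chosen so that everything drawn, sent or received by $\cT$ in that step is zero.
\end{lemma}
\begin{proof}
Let every $\bF_n^{(b)}$ be the $\cT$-null sharing. Users in $\cT$ then hold the zero polynomial and receive zero values, so they also send zeros. Only user $b$ receives anything further. If $b\in\cT$, then by linearity $\sum_{n\ne b}\bF_n^{(b)}$ is the $\cT$-null sharing of $0$, which is the zero polynomial.
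\end{proof}

We now apply Lemma~\ref{lem:zero}. Let the models equal $\delta$, which vanishes on $\cT$.

For \eqref{eq:ps}, let $|\cT|\le T_s$ and $\sum_n\delta_n=0$. Choose $\bQ_j=0$ in step 1. Lemma~\ref{lem:sum} applies to every block, and every $\bQ_b$ is zero. With zero randomness in step 3, all remaining messages and all uploads are zero.

For \eqref{eq:pu}, let $|\cT|\le T_u$. At least $p$ columns of $\mathbf A$ are indexed by users outside $\cT$. Hence \eqref{eq:AQ} has a solution $(\bQ_j)_{j\in[J]}$ with $\bQ_j=0$ for $j\in\cT\cap[J]$. Let the users $p<j\le J$ draw these values in step 1. Then $\ba_n^{(b)}=0$ for $n\in\cT$, and $\sum_n\ba_n^{(b)}$ equals the chosen $\bQ_b$, which is zero if $b\in\cT$. So Lemma~\ref{lem:sum} again applies to every block. In step 3, let every $\bG_j$ be the $\cT$-null sharing. Then $V_\cT=0$.

\subsection{The case without lost uploads}
Let $D=0$ and $\nu=N$. Run steps 1 and 2 with $J=N$, and let user $j$ upload $\bQ_j$. The server decodes by \eqref{eq:AQ}, and the proof in Section~\ref{sec:priv} applies with step 3 omitted. The loads are
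\begin{align}\label{eq:c1}
\Big(\frac{N}{N-T_u},\ \frac{N(N-1)}{N-T}\Big).
\end{align}
If $T_u\le T_s$, the third inequality in \eqref{eq:zero} follows from the first two, and \eqref{eq:c1} is the only corner.

If $r\triangleq T_u-T_s>0$, we need a second scheme. User $n$ forms an $(N-T_s,T_u)$-sharing $\bF_n$ of $\bW_n$ and sends $\bF_n(\alpha_i)$ to each user $i\ne n$. It uploads $\sum_j\bF_j(\alpha_n)$ together with the top $r$ coefficients of $\bF_n$. The polynomial $\sum_n\bF_n$ has $N+r$ coefficients. The server knows the top $r$ of them and $N$ values, so it recovers $\bS$.

For \eqref{eq:pu}, apply Lemma~\ref{lem:zero} with $\cT$-null sharings. For \eqref{eq:ps}, set the top $r$ coefficients to zero and use $\cT$-null $(N-T_s,T_s)$-sharings. These add up to the zero polynomial when $\sum_n\delta_n=0$, so all uploads vanish. The loads are
\begin{align}\label{eq:c2}
\Big(\frac{N(r+1)}{N-T_s},\ \frac{N(N-1)}{N-T_s}\Big).
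\end{align}
The point \eqref{eq:c1} meets the first and third inequalities of \eqref{eq:zero} with equality, and \eqref{eq:c2} meets the second and third. By convexity, $\mathcal C$ contains the region \eqref{eq:zero}.

\section{The Converse}\label{sec:conv}
Fix any scheme and any $L$. We drop the superscript on the loads and write
\begin{align*}
B(\cH)\triangleq\sum_{i,j\in\cH,\ i\ne j}H(\bM_{i\to j}).
\end{align*}
Thus $B([N])=L\Rus$, and for a uniformly random set $\cH$ of $h$ users,
\begin{align}\label{eq:avg}
\E\,B(\cH)=\frac{h(h-1)}{N(N-1)}\,L\Rus.
\end{align}
If $|\cT|\le T_u$, then by \eqref{eq:pu} the vector $\bS_\cH$ is uniform and independent of $V_\cT$. Hence
\begin{align}\label{eq:hidden}
H(\bS\mid V_\cT)=L\qquad\text{for all }|\cT|\le T_u.
\end{align}

We split $B(\cH)$ into $H(\bM[\cH]\mid V_\cT,Y)$ and the rest, where $Y$ is either the sum or the tuple of uploads. Privacy of the models bounds the first part from below, and redundancy bounds the second. For both bounds, we order the links inside $\cH$ and put
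\begin{align}\label{eq:ae}
a_e\triangleq H\big(\bM_e\mid(\bM_{e'})_{e'<e},V_\cT,Y\big),\qquad\text{so that}\qquad\sum_{e\subseteq\cH}a_e=H(\bM[\cH]\mid V_\cT,Y).
\end{align}

\subsection{The cost of hiding the models}
The two lemmas in this subsection are versions of arguments in~\cite{chor,sun}.

\begin{lemma}\label{lem:rec}
The models are determined by $(\bM,\bX)$. If $D\ge1$, they are determined by $\bM$.
\end{lemma}
\begin{proof}
Let $\cA\subseteq[\nu]$ with $|\cA|\ge\nu-D$. A given value of $(\bM,\bX_\cA)$ occurs exactly when each user, fed the incoming messages listed in that value, produces the listed outgoing ones. This is a separate condition on each $\Theta_n$, so the $\Theta_n$ are independent given $(\bM,\bX_\cA)$. For the same reason they are independent given $\bM$.

Given $(\bM,\bX_\cA)$, the models are independent and, by \eqref{eq:cor}, have a constant sum. So each of them is constant, which proves the first claim. If $D\ge1$, take $\cA=[\nu]\setminus\{n\}$. Then $\bX_\cA$ is a function of $\bM$ and $(\Theta_j)_{j\ne n}$, so it is independent of $\bW_n$ given $\bM$. Hence $H(\bW_n\mid\bM)=H(\bW_n\mid\bM,\bX_\cA)=0$.
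\end{proof}

\begin{lemma}\label{lem:hide}
(a) $H(\bM\mid\bX)\ge\frac{N(N-1)}{N-T_s}L$.

(b) If $D\ge1$, $|\cT|=T_u$ and $h=N-T_u$, then $H(\bM[\cH]\mid V_\cT,\bS)\ge\frac{h(h-1)}{N-T}L$.
\end{lemma}
\begin{proof}
For (a), put $\cT=\emptyset$, $h=N$, $Y=\bX$ and $g=N-T_s$. For (b), put $Y=\bS$ and $g=N-T$. In both cases $2\le g\le h$. Let $\cA\subseteq\cH$ have size $g$. The view $V_{\cA^c}$ contains $V_\cT$ and every $\bM_e$ with $e\not\subseteq\cA$. Therefore
\begin{align*}
\sum_{e\subseteq\cA}a_e\ \ge\ H(\bM[\cA]\mid V_{\cA^c},Y)\ \ge\ H(\bW_\cA\mid V_{\cA^c},Y)\ \ge\ H(\bW_\cA\mid V_{\cA^c},Y,\bS_\cA),
\end{align*}
where the middle step uses Lemma~\ref{lem:rec}.

The last term equals $H(\bW_\cA\mid\bS_\cA)=(g-1)L$. In case (a) this is \eqref{eq:ps} for the coalition $\cA^c$. In case (b), $Y$ is a function of $(V_{\cA^c},\bS_\cA)$, and we use \eqref{eq:ps} if $T=T_s$ and \eqref{eq:pu} if $T=T_u$.

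A link inside $\cH$ lies in a uniformly random such $\cA$ with probability $\frac{g(g-1)}{h(h-1)}$. Averaging gives $\sum_{e\subseteq\cH}a_e\ge h(h-1)L/g$.
\end{proof}

\subsection{The cost of redundancy}
The next lemma holds for every exchange and uses neither correctness nor privacy. It says that if a fraction $q$ of the users knows more than a fraction $q$ of $Y$, then the excess must be paid for by communication beyond that counted in \eqref{eq:ae}.

\begin{lemma}\label{lem:key}
Let $\cT\subsetneq[N]$, and let $Y$ be any function of $\Theta_{[N]}$. Consider a distribution on subsets $\cS\subseteq\cH$ with
\begin{align*}
\Pr(i\in\cS)=q\qquad\text{and}\qquad\Pr(i\in\cS,\ j\notin\cS)\le w\qquad\text{for all }i,j\in\cH.
\end{align*}
Then, with $\E$ denoting the average over $\cS$,
\begin{align}\label{eq:key}
w\,\big[B(\cH)-H(\bM[\cH]\mid V_\cT,Y)\big]\ \ge\ \E\,I(Y;V_\cS\mid V_\cT)-q\,H(Y\mid V_\cT).
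\end{align}
\end{lemma}
\begin{proof}
For $e=\{i,j\}\subseteq\cH$, put $x_e=H(\bM_{i\to j})+H(\bM_{j\to i})$ and $w_e=\Pr(i\in\cS,j\notin\cS)$. Since $w_e=q-\Pr(i,j\in\cS)$, it is symmetric in $i$ and $j$. The link $e$ meets $\cS$ with probability $q+w_e$. We expand the entropy of $V_\cS$ in two different orders.

\emph{Step 1: in order of time.} Let $U_1,U_2,\dots$ be the messages contained in $V_\cT$, in the order in which they are sent. For $j\in\cH$, define
\begin{align*}
f_j=\sum_{t:\ U_t\text{ is sent by }j}H(U_t\mid\Theta_\cT,U_1,\dots,U_{t-1}).
\end{align*}
A message sent by a user in $\cT$ is determined by $\Theta_\cT$ and the earlier $U_t$. Hence $H(V_\cT)=H(\Theta_\cT)+\sum_{j\in\cH}f_j$. Since the $\Theta_n$ are independent and determine $V_\cT$,
\begin{align}\label{eq:f}
\sum_{j\in\cH}\big(H(\Theta_j)-f_j\big)=H(\Theta_{[N]})-H(V_\cT)=H(\Theta_\cH\mid V_\cT).
\end{align}

Fix $\cS$, and expand $H(V_{\cS\cup\cT})$ by the chain rule, taking $\Theta_{\cS\cup\cT}$ first and then the messages in order of time. There are three kinds of messages.
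\begin{itemize}
\item Those sent by a user in $\cS\cup\cT$ contribute zero.
\item Those sent by $j\in\cH\setminus\cS$ to users in $\cT$ contribute at most $f_j$ in total, because each is conditioned on $\Theta_\cT$ and all earlier $U_t$.
\item Those sent by $j\in\cH\setminus\cS$ to $i\in\cS$ contribute at most $H(\bM_{j\to i})$ in total, because each is conditioned on all earlier messages from $j$ to $i$.
\end{itemize}
Subtracting $H(V_\cT)$ gives
\begin{align*}
H(V_\cS\mid V_\cT)\le\sum_{i\in\cS}\big(H(\Theta_i)-f_i\big)+\sum_{i\in\cS}\ \sum_{j\in\cH\setminus\cS}H(\bM_{j\to i}).
\end{align*}
Averaging over $\cS$ and using \eqref{eq:f}, we obtain
\begin{align}\label{eq:upper}
\E\,H(V_\cS\mid V_\cT)\le q\,H(\Theta_\cH\mid V_\cT)+\sum_{e\subseteq\cH}w_ex_e.
\end{align}

\emph{Step 2: links first.} List the variables $\bM_e$, $e\subseteq\cH$, in the order used in \eqref{eq:ae}, followed by the variables $\Theta_i$, $i\in\cH$. Let $c_i$ be the entropy of $\Theta_i$ given $V_\cT$, $Y$ and all its predecessors in this list. The messages are functions of $\Theta_{[N]}$, so
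\begin{align*}
\sum_{e\subseteq\cH}a_e+\sum_{i\in\cH}c_i=H(\Theta_\cH\mid V_\cT,Y).
\end{align*}
The view $V_\cS$ contains $\bM_e$ whenever $e$ meets $\cS$, and $\Theta_i$ whenever $i\in\cS$. Apply the chain rule to these entries of the list. Conditioning each one on all of its predecessors can only lower its entropy, so
\begin{align*}
H(V_\cS\mid V_\cT,Y)\ge\sum_{e\subseteq\cH:\ e\cap\cS\ne\emptyset}a_e+\sum_{i\in\cS}c_i.
\end{align*}
On averaging, $a_e$ has weight $q+w_e$ and $c_i$ has weight $q$. Thus
\begin{align}\label{eq:lower}
\E\,H(V_\cS\mid V_\cT,Y)\ge q\,H(\Theta_\cH\mid V_\cT,Y)+\sum_{e\subseteq\cH}w_ea_e.
\end{align}

\emph{Step 3.} Subtract \eqref{eq:lower} from \eqref{eq:upper}. Since $I(\Theta_\cH;Y\mid V_\cT)=H(Y\mid V_\cT)$, we get
\begin{align*}
\E\,I(Y;V_\cS\mid V_\cT)\le q\,H(Y\mid V_\cT)+\sum_{e\subseteq\cH}w_e(x_e-a_e).
\end{align*}
Each $x_e-a_e$ is nonnegative, so we may replace $w_e$ by $w$. Together with $\sum_ex_e=B(\cH)$ and \eqref{eq:ae}, this gives \eqref{eq:key}.
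\end{proof}

\subsection{The uplink load}\label{sec:uplink}
This is the usual bound on the share size of a ramp scheme. Let $\cA\subseteq[\nu]$ have size $K$, and choose $\cT\subseteq[\nu]\setminus\cA$ of size $T_u$. The uploads $\bX_\cT$ are functions of $V_\cT$, so by \eqref{eq:hidden} they are independent of $\bS$. By \eqref{eq:cor}, $\bX_{\cT\cup\cA}$ determines $\bS$. Hence $\sum_{n\in\cA}H(\bX_n)\ge I(\bS;\bX_\cA\mid\bX_\cT)=L$. Averaging over $\cA$ gives $\Rup\ge\nu/K$, which is the first inequality in each of \eqref{eq:main}, \eqref{eq:zero} and \eqref{eq:grouplow}.

\subsection{The user-to-user load in Theorem~\ref{thm1}}
Let $\nu=N$, $|\cT|=T_u$ and $h=|\cH|=K+D$.

\emph{Part (i).} Apply Lemma~\ref{lem:key} with $Y=\bS$ and with $\cS$ uniform over the $K$-subsets of $\cH$. Then $q=K/h$, and $w=\frac{KD}{h(h-1)}$ is positive because $D\ge1$. The set $\cS\cup\cT$ has $N-D$ users, so its view determines $\bS$ by \eqref{eq:cor}. With \eqref{eq:hidden}, the right side of \eqref{eq:key} equals $(1-q)L=DL/h$. Dividing by $w$ gives
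\begin{align}\label{eq:add}
B(\cH)\ge H(\bM[\cH]\mid V_\cT,\bS)+\frac{h-1}{K}L.
\end{align}
By Lemma~\ref{lem:hide}(b),
\begin{align*}
B(\cH)\ge h(h-1)\Big(\frac{1}{N-T}+\frac{1}{hK}\Big)L.
\end{align*}
This holds for every set $\cH$ of $h=N-T_u\ge2$ users, so \eqref{eq:avg} yields the second inequality in \eqref{eq:main}.

\emph{Part (ii).} The second inequality in \eqref{eq:zero} follows from $L\Rus\ge H(\bM\mid\bX)$ and Lemma~\ref{lem:hide}(a). For the third, Lemma~\ref{lem:rec} shows that $(V_\cT,\bM[\cH],\bX_\cH)$ determines $\bW_\cH$. By \eqref{eq:pu},
\begin{align*}
hL=H(\bW_\cH\mid V_\cT)\le B(\cH)+\sum_{n\in\cH}H(\bX_n).
\end{align*}
Averaging over $\cH$ gives $h\le\frac{h(h-1)}{N(N-1)}\Rus+\frac hN\Rup$, which is the third inequality. This completes the proof of Theorem~\ref{thm1}.\hfill$\square$

\begin{remark}[Random sharings]
The proof of \eqref{eq:add} does not use that $\bS$ is a sum. Suppose that an exchange produces a secret of entropy $L$ that is independent of the view of any $t$ users and determined by the view of any $t+k$ users, where $1\le k<N-t$. Dropping the first term of \eqref{eq:add} and averaging shows that the exchange carries at least $\frac{N(N-1)}{(N-t)k}L$ symbols. This is exactly the cost of the random sharing procedure of Damg{\aa}rd and Nielsen~\cite{dn} when it is run with $(k,t)$-sharings. That procedure is therefore optimal for this task.
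\end{remark}

\subsection{The user-to-user load in Theorem~\ref{thm2}}
Here we take $Y$ to be the tuple of all uploads, so we first measure how redundant the uploads are. Let $\eta_m$ be the average of $H(\bX_\cA)$ over the $m$-subsets $\cA$ of $[\nu]$, and put $k=\nu-D=T_u+K$.

\begin{lemma}\label{lem:red}
If $D\ge1$, then $\eta_k-\frac k\nu\eta_\nu\ge\frac{kD}{\nu K}L$.
\end{lemma}
\begin{proof}
The increment $\Delta_m=\eta_m-\eta_{m-1}$ is the average entropy of one upload given $m-1$ others. Let $\Delta'_m$ be the same average with $\bS$ added to the conditioning. Both sequences are nonincreasing in $m$, because conditioning reduces entropy.

The sum $\sum_{j\le m}(\Delta_j-\Delta'_j)$ is the average of $I(\bS;\bX_\cA)$ over the $m$-subsets. It is $0$ for $m=T_u$ by \eqref{eq:hidden}, and it is $L$ for $m=k$ and $m=k+1$ by \eqref{eq:cor}. Hence $\epsilon\triangleq\Delta_{k+1}$ equals $\Delta'_{k+1}$, and
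\begin{align*}
\sum_{j=T_u+1}^{k}\Delta_j=L+\sum_{j=T_u+1}^{k}\Delta'_j\ge L+K\epsilon.
\end{align*}
The mean of $\Delta_1,\dots,\Delta_k$ is at least the mean of the last $K$ of them, so $\eta_k\ge k(L/K+\epsilon)$. Also $\eta_\nu\le\eta_k+D\epsilon$. Therefore
\begin{equation*}
\eta_k-\frac k\nu\eta_\nu\ge\frac D\nu(\eta_k-k\epsilon)\ge\frac{kD}{\nu K}L.\qedhere
\end{equation*}
\end{proof}

Let $\cA$ be a uniform $k$-subset of $[\nu]$. Put $\cS=\cA\cup([N]\setminus[\nu])$ if $1\in\cA$, and $\cS=\cA$ otherwise. The users without an uplink thus belong to $\cS$ exactly when user 1 does. Lemma~\ref{lem:key} applies with $\cT=\emptyset$, $Y=\bX$, $q=k/\nu$ and $w=\frac{kD}{\nu(\nu-1)}$. Since $I(\bX;V_\cS)\ge H(\bX_\cA)$, Lemma~\ref{lem:red} gives
\begin{align*}
\frac{kD}{\nu(\nu-1)}\big[L\Rus-H(\bM\mid\bX)\big]\ \ge\ \eta_k-\frac k\nu\eta_\nu\ \ge\ \frac{kD}{\nu K}L.
\end{align*}
Hence $L\Rus\ge H(\bM\mid\bX)+(\nu-1)L/K$. Lemma~\ref{lem:hide}(a) now gives \eqref{eq:grouplow}, which completes the proof of Theorem~\ref{thm2}.\hfill$\square$

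\section{Conclusion}
We determined the capacity region of secure aggregation when every user has an uplink to a server that never replies, any $D$ uploads may be lost, and no user leaves during the exchange. For $D\ge1$, the optimal user-to-user load is the sum of two costs: that of adding the models privately, and that of generating one redundant sharing. When only one group has an uplink and $D\ge1$, we obtained the exact region for $T_u=0$. For $T_u\ge1$ and $\nu<N$, our bounds do not meet. With the parameters of \swift{} and fixed $T$ and $D$, they differ by an additive $1+\mathcal O(1/N)$, and we leave this gap open.

\end{document}
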